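# Well-conditioned bound-constrained quadratic systems are NP-hard under randomized reductions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study square quadratic systems on a box when all singular values of the Jacobian lie in $[1,\kappa]$ throughout the box. We prove that, for a sufficiently large absolute constant $\kappa$, no polynomial-time algorithm finds the root unless NP = RP. This holds on a cube, for sparse systems with bounded integer coefficients and a unique root far from the bounds. If the root lies in the concentric box scaled by $\rho$, the problem is solvable in polynomial time when $(\kappa+1)\rho<4$, and hard in the same sense when $\kappa\rho$ exceeds an absolute constant.

**Key words:** nonlinear equations; bound constraints; condition number; computational complexity

## 1 Introduction

This paper concerns the cost of solving

$$F(x)=0,\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1.1}$$

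where $F:\mathbf R^n\to\mathbf R^n$ and $\Omega$ is a bounded box with centre $c$. Jia and Zhu [1] treat (1.1) by an affine scaling trust region method. Their results have the form usual in this subject: a scaled gradient of $\frac12\|F\|^2$ tends to zero, and convergence is fast if the limit is a nonsingular root. That the limit is a root remains a hypothesis.

Without bounds, uniform nonsingularity closes this gap. If $\|F'(x)^{-1}\|\le1$ everywhere and $F'$ is $L$-Lipschitz, a damped Newton method needs $O(L\|F(x_0)\|+\log\log(1/\epsilon))$ steps [2]. With bounds, a descent method may stop on the boundary. We ask whether any other method can do better.

We take $F$ to be quadratic, with explicitly given rational coefficients, and fix rationals $\kappa\ge1$ and $\rho\in(0,1]$.

**Assumption 1** For every $x\in\Omega$, all singular values of $F'(x)$ lie in $[1,\kappa]$.

**Assumption 2** There is a root $x^*$ in $c+\rho(\Omega-c)$.

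A quadratic map satisfies the classical identity

$$F(x)-F(x')=F'\Big(\frac{x+x'}2\Big)(x-x').\tag{1.2}$$

Hence $\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|$ on all of $\Omega$. The root is unique, and the residual measures the error everywhere.

Our main result, Theorem 3.4 with Corollary 3.5, is that finding the root is nevertheless NP-hard under randomized reductions once $\kappa\rho\ge C_0$, where $C_0$ is an absolute constant. Even reducing the residual by a fixed factor is hard. We also give a polynomial-time algorithm for $(\kappa+1)\rho<4$. Unless NP = RP, the limit of tractability is therefore determined up to a constant factor.

Hardness for systems with a unique root follows from [3]. However, the usual encoding contains the equations $x_i^2=1$, whose gradients vanish inside the box. Phase retrieval is NP-hard for certain almost injective measurements [4], and total search problems with unique solutions are studied in [5] and [6]. None of these results gives hardness under Assumption 1, and we know of no published one that does so for bounded $\kappa$. On the positive side, quadratic systems have been solved through monotonicity [7]. For rank-one matrix recovery, [8] determines how much distortion permits spurious local minima, which is an obstacle only for local methods.

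The proof turns a robust uniqueness property of Boolean constraints into a bound on singular values at every real point. We obtain that property from the construction of probabilistically checkable proofs in [9], with the refinements in [10], [11] and [12].

Section 2 states the reduction, and Section 3 proves the main theorem. Section 4 constructs the Boolean constraints. Section 5 gives two cases that are solvable in polynomial time.

## 2 Reduction Algorithm

In this section we turn a Boolean formula in conjunctive normal form into a system (1.1).

A *constraint system* on $N$ variables is a list of pairs $(S_a,A_a)$ of nonempty sets, with $S_a\subseteq\{1,\dots,N\}$ and $A_a\subseteq\{-1,1\}^{S_a}$. An assignment $\xi\in\{-1,1\}^N$ *violates* $a$ if $\xi|_{S_a}\notin A_a$. A *solution* violates no constraint. The system has *degree* $q$ if every $|S_a|\le q$ and every variable lies in at least one and at most $q$ of the sets $S_a$.

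**Lemma 2.1** There are absolute constants $q$ and $\gamma\in(0,1]$, and a polynomial-time algorithm that maps a formula $\varphi$ to a constraint system of degree $q$ with the following properties.

- (C1) It has as many solutions as $\varphi$ has satisfying assignments.
- (C2) If it has no solution, every assignment violates at least $\gamma N$ constraints.
- (C3) Suppose that it has at most one solution. Let $\xi,\xi'$ be any assignments, and let $D$ be the set on which they differ. Then at least $\gamma|D|$ constraints $a$ satisfy $S_a\cap D\ne\emptyset$ and are violated by $\xi$ or by $\xi'$.

The proof is in Section 4. The reduction also uses a large absolute integer $K$, chosen in Theorem 3.4.

**Main steps:**

(1) Construct the constraint system of Lemma 2.1.

(2) Introduce real variables $v\in\mathbf R^N$ and $p_a\in\mathbf R^{A_a}$ for every $a$. Put

$$\ell_a=\Big(\sum_{\alpha\in A_a}p_{a,\alpha}-1,\ \sum_{\alpha\in A_a}p_{a,\alpha}\,\alpha-v_{S_a}\Big),$$

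$$E_a(v_{S_a},p_a)=\big(\ell_a,\ \ell_ap_a^T,\ p_ap_a^T-\operatorname{diag}p_a\big),\tag{2.1}$$

where matrices are read as vectors of their entries.

(3) Collect the variables in $z=(v,p)\in\mathbf R^{n_1}$ and the maps $E_a$ in $E:\mathbf R^{n_1}\to\mathbf R^{n_2}$.

(4) With $y\in\mathbf R^{n_2}$ and $n=n_1+n_2$, output

$$F(z,y)=\big(KE'(z)^Ty,\ KE(z)-y\big).\tag{2.2}$$

**Remark** The map $F$ is quadratic. It is the gradient of $Ky^TE(z)-\frac12\|y\|^2$, and so is the usual augmented system of least squares. We call a map *$s$-sparse* if every component involves at most $s$ variables, every variable occurs in at most $s$ components, and all coefficients are integers of modulus at most $s$. The map $E$ is $O(1)$-sparse with a constant independent of $K$. Once $K$ is fixed, $F$ is also $O(1)$-sparse. Moreover $n=O(N)$.

## 3 Conditioning Analysis

We first identify the directions in which a single map $E_a$ is nearly singular.

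**Lemma 3.1** For every $\theta\in(0,\frac12)$ there is $c_\theta>0$, depending only on $\theta$ and $q$, with the following property. Let $(v,p)$ and $(h,k)$ be any vectors in $\mathbf R^{S_a}\times\mathbf R^{A_a}$ with

$$\|E_a'(v,p)(h,k)\|<c_\theta\|(h,k)\|.$$

Then there are distinct $\alpha,\beta\in A_a$ and $\tau\ge\|(h,k)\|/\sqrt{q+1}$ such that

$$\Big\|v-\frac{\alpha+\beta}2\Big\|_\infty<\theta,\qquad\Big\|h-\tau\frac{\alpha-\beta}2\Big\|_\infty<\theta\tau.\tag{3.1}$$

**Proof** Up to renaming variables there are finitely many maps $E_a$, so fix one. If the assertion fails, there is a sequence of vectors violating the conclusion, with $\|(h,k)\|=1$, along which the three parts of the derivative tend to zero. These parts are

$$\dot\ell=\Big(\sum k_\alpha,\ \sum k_\alpha\alpha-h\Big),\qquad\dot\ell p^T+\ell k^T,\qquad kp^T+pk^T-\operatorname{diag}k.$$

The first part shows that $\|k\|$ is eventually bounded away from zero. Since $\|kp^T+pk^T\|_F\ge\sqrt2\|k\|\|p\|$, the third shows that $p$ is bounded. The second then gives $\ell\to0$, so $v$ is bounded too. Pass to a convergent subsequence. In the limit,

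$$k\ne0,\qquad\ell=\dot\ell=0,\qquad kp^T+pk^T=\operatorname{diag}k.$$

The diagonal entries give $p_\alpha=\frac12$ whenever $k_\alpha\ne0$. The other entries give $p_\alpha=0$ whenever $k_\alpha=0$. As $\sum p_\alpha=1$, the support of $k$ consists of two elements $\alpha,\beta$. As $\sum k_\alpha=0$, we may write $k_\alpha=-k_\beta=\tau/2>0$.

Then $v=(\alpha+\beta)/2$, $h=\tau(\alpha-\beta)/2$, and $1=\|(h,k)\|^2\le(q+1)\tau^2$. The conclusion therefore holds for the late terms of the subsequence, a contradiction. □

A nearly singular direction thus describes two local solutions. We join these into two global assignments by integrating over level sets, as in the proof of Cheeger's inequality.

**Lemma 3.2** There is an absolute constant $\sigma>0$ such that, if $\varphi$ has at most one satisfying assignment, then

$$\|E'(z)\zeta\|\ge\sigma\|\zeta\|\qquad\text{for all }z,\zeta\in\mathbf R^{n_1}.$$

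**Proof** Write $z=(v,p)$ and $\zeta=(h,k)$, and take $\theta=\gamma/(40q)$. Let $t_a=\|(h_{S_a},k_a)\|$, and let $e_a$ be the norm of the derivative of $E_a$ in this direction. Call $a$ *rigid* if $e_a\ge c_\theta t_a$, and *folded* otherwise. Then

$$R:=\sum_{a\text{ rigid}}t_a^2\le c_\theta^{-2}\|E'(z)\zeta\|^2.\tag{3.2}$$

For folded $a$, let $\tau_a$ be given by Lemma 3.1. By (3.1), $\tau_a\le2\|h_{S_a}\|$, so

$$\sum_{a\text{ folded}}\tau_a^2\le4q\|h\|^2.\tag{3.3}$$

For $s>0$ let $D_s=\{i:|h_i|>s\}$. With $\operatorname{sgn}0=1$, define

$$\xi_i=-\xi_i'=\operatorname{sgn}h_i\quad(i\in D_s),\qquad\xi_i=\xi_i'=\operatorname{sgn}v_i\quad(i\notin D_s).$$

Consider a constraint $a$ counted in (C3) for this pair. If $a$ is rigid, then $s<t_a$, because $S_a$ meets $D_s$. If $a$ is folded, then $s<(1+\theta)\tau_a$ for the same reason.

In the folded case we also have $s\notin[\theta\tau_a,(1-\theta)\tau_a]$. Indeed, for such $s$, (3.1) shows that $D_s\cap S_a$ is exactly the set where $\alpha$ and $\beta$ differ, and that $\xi|_{S_a}=\alpha$ and $\xi'|_{S_a}=\beta$. Neither assignment would violate $a$.

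Multiply the inequality in (C3) by $2s$ and integrate over $s>0$. This gives

$$\gamma\|h\|^2\le R+(\theta^2+4\theta)\sum_{a\text{ folded}}\tau_a^2\le R+20q\theta\|h\|^2.$$

Hence $\|h\|^2\le2R/\gamma$. Since $t_a^2\le(q+1)\tau_a^2$ for folded $a$, (3.3) yields

$$\|\zeta\|^2\le\sum_at_a^2\le\Big(1+\frac{8q(q+1)}\gamma\Big)R.$$

Now apply (3.2). □

**Lemma 3.3** If $\varphi$ is satisfiable, $E$ has a zero in $\{-1,0,1\}^{n_1}$. Otherwise $\|E(z)\|\ge\sigma'\sqrt n$ for all $z$, with an absolute constant $\sigma'>0$.

**Proof** Given a solution $\xi$, take $v=\xi$ and let $p_a$ be the unit vector indexed by $\xi|_{S_a}$. Then $E=0$.

Conversely, suppose that $\|E_a\|$ is below a small constant depending only on $q$. The diagonal of the third part of (2.1) puts every $p_{a,\alpha}$ near $0$ or $1$. The first part shows that exactly one of them is near $1$, and that $v_{S_a}$ is near the corresponding $\alpha$. So $\operatorname{sgn}v$ satisfies $a$. It follows that $\operatorname{sgn}v$ violates $O(\|E(z)\|^2)$ constraints. The assertion follows from (C2) and $n=O(N)$. □

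We can now prove the main result. For $\lambda\ge1$ put $\Omega_\lambda=[-\lambda,\lambda]^{n_1}\times[-2,2]^{n_2}$.

**Theorem 3.4** There are absolute constants $K$ and $C_0$ with the following property. The algorithm of Section 2 runs in deterministic polynomial time and outputs a $C_0$-sparse quadratic map $F:\mathbf R^n\to\mathbf R^n$ with symmetric Jacobian. If $\varphi$ has at most one satisfying assignment, then for every $\lambda\ge1$:

(a) all singular values of $F'(x)$ lie in $[1,C_0\lambda]$ for every $x\in\Omega_\lambda$;

(b) if $\varphi$ is satisfiable, $F$ has exactly one root in $\Omega_\lambda$, and it lies in $\{-1,0,1\}^{n_1}\times\{0\}$;

(c) if $\varphi$ is unsatisfiable, $\|F(x)\|>\sqrt n$ on $\Omega_\lambda$.

**Proof** With $J=E'(z)$ and $B=\sum_jy_j\nabla^2E^j$, where $E^j$ are the scalar components of $E$,

$$F'(z,y)=\begin{pmatrix}KB&KJ^T\\KJ&-I\end{pmatrix}.$$

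Sparsity of $E$ gives $\|B\|\le C_1$ for $\|y\|_\infty\le2$, with $C_1$ independent of $K$. Choose $K$ so that

$$K^2\sigma^2>2(1+KC_1),\qquad K\sigma'>3.$$

Suppose that $F'(z,y)$ has an eigenvalue $t\in(-1,1)$ with eigenvector $(\zeta,\eta)$. The second block row gives $\eta=KJ\zeta/(1+t)$, so $\zeta\ne0$. The first block row and Lemma 3.2 give

$$\frac{K^2\sigma^2}2\|\zeta\|^2\le\frac{K^2\|J\zeta\|^2}{1+t}=t\|\zeta\|^2-K\zeta^TB\zeta\le(1+KC_1)\|\zeta\|^2.$$

This contradicts the choice of $K$. Since $F'$ is symmetric, its singular values are at least $1$. Its absolute row sums are $O(\lambda)$ on $\Omega_\lambda$, which proves (a).

If $E(z^*)=0$, then $F(z^*,0)=0$. So (b) follows from Lemma 3.3, part (a) and (1.2). In case (c),

$$\|F(z,y)\|\ge K\|E(z)\|-\|y\|\ge(K\sigma'-2)\sqrt n>\sqrt n.\qquad\square$$

We use the following form of the Valiant–Vazirani theorem [3]. A randomized polynomial-time algorithm maps a formula to a list of formulas. If the input is unsatisfiable, so are all members of the list. Otherwise, with probability at least $2/3$, some member has exactly one satisfying assignment.

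**Corollary 3.5** Let $\kappa\rho\ge C_0$. Suppose that a randomized polynomial-time algorithm, given any $C_0$-sparse quadratic system satisfying Assumptions 1 and 2, finds $x\in\Omega$ with $\|F(x)\|\le\sqrt n$ with probability at least $1/2$. Then NP = RP.

**Proof** Apply the reduction to every formula of the list, with $\lambda=1/\rho$. Run the algorithm for its allotted time, and accept if some output lies in the box and has residual at most $\sqrt n$. By (c), an unsatisfiable input is never accepted. By (a) and (b), a satisfiable input is accepted with probability at least $1/3$. □

**Remark** For $\rho=\frac12$ the box is the cube $[-2,2]^n$, and the root is at distance at least $1$ from every bound. In case (b), part (a) with $\lambda=1$ gives $\|F(0)\|\le C_0\sqrt n$. So it is already hard to reduce the residual at the centre by the factor $C_0$.

## 4 Properties of the Constraint System

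In this section we prove Lemma 2.1. Boolean values are written in $\mathbf F_2$, and the notation is independent of the other sections.

Lemmas 4.1–4.3 adapt known constructions. The overall scheme is from [9], robust composition from [10], strong linear tests from [11], and smooth tests with vector-valued polynomials from [12]. We give proofs because (C3) needs these features simultaneously.

Let $\operatorname{dist}$ denote relative Hamming distance. We use four standard facts.

- (F1) A binary linear code of dimension $k$, length $O(k^2)$ and relative distance at least $\frac14$ can be constructed in time polynomial in $k$. One concatenates Reed–Solomon and Hadamard codes.
- (F2) The distance of $\pi:\mathbf F_2^k\to\mathbf F_2$ from the linear functions is at most $\Pr[\pi(f)+\pi(g)\ne\pi(f+g)]$ [13].
- (F3) There are absolute constants $c_0\ge6$ and $0<\delta_0<\frac1{12}$ with the following property [9, 14]. Let $\mathbf F$ be a finite field with $|\mathbf F|\ge c_0d^3$, and let $f:\mathbf F^m\to\mathbf F$. Suppose that the restriction of $f$ to a random line has average distance $\delta\le\delta_0$ from the polynomials of degree at most $d$. Then $f$ is within $2\delta$ of a polynomial of total degree at most $d$.
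- (F4) For each $\epsilon>0$ there is $r$ such that, for every $N$, one can construct in time polynomial in $N$ an $r$-regular multigraph on $N$ vertices with $\big|e(X,Y)-r|X||Y|/N\big|\le\epsilon r\sqrt{|X||Y|}$ for all vertex sets $X,Y$ [15, Chapter 21].

Fact (F3) also holds for vector-valued $f$, with $4\delta$ in place of $2\delta$. Indeed, every linear combination $\lambda\cdot f$ is within $2\delta$ of a polynomial $g_\lambda$. Distinct polynomials of degree at most $d$ have distance at least $\frac12>6\delta$. So $g_\lambda$ is linear in $\lambda$, say $g_\lambda=\lambda\cdot g$. Averaging over $\lambda$ gives $\frac12\operatorname{dist}(f,g)\le2\delta$.

Let $L\subseteq\mathbf F_2^\nu$ be a linear code. An *extension* of $L$ consists of a set of coordinates $V\supseteq\{1,\dots,\nu\}$, positive weights $\mu$ on $V$, and a list of checks. Each *input* coordinate $i\le\nu$ has weight $1/\nu$. A check $a$ has a weight $\omega_a>0$, a tuple of coordinates (repetitions are allowed), and a binary linear code $L_a$ of the same length as the tuple.

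For $w\in\mathbf F_2^V$, let $w_a$ be the word read by check $a$. Define the *defect*

$$\varepsilon(w)=\sum_a\omega_a\operatorname{dist}(w_a,L_a),$$

and let $\hat L=\{w:\varepsilon(w)=0\}$. Let $\operatorname{dist}_\mu(w,w')$ be the weight of the set where $w$ and $w'$ differ. The extension has *quality* $C\ge1$ if:

- (E1) restriction to the inputs is a bijection $\hat L\to L$;
- (E2) $\mu(V)\le C$, and $\sum_a\omega_a\operatorname{dist}(w_a,w_a')\le C\operatorname{dist}_\mu(w,w')$ for all $w,w'$;
- (E3) $\operatorname{dist}_\mu(w,\hat L)\le C\varepsilon(w)$ for all $w$;
- (E4) distinct words of each $L_a$ have distance at least $1/C$.

Its *width* is the greatest length of a tuple. Its *size* bounds the construction time and the reciprocals of all weights.

**Lemma 4.1** Every $L\subseteq\mathbf F_2^\nu$ has an extension of quality $O(1)$, size $(2\nu)^{O(1)}$ and width $(\log_2(\nu+2))^{O(1)}$.

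**Proof** Put $h=\lceil\log_2(\nu+2)\rceil$, let $m$ be least with $h^m\ge2\nu$, and put $d=4mh$. Let $\mathbf F$ be the smallest field of characteristic two with at least $c_0d^3$ elements. Then $|\mathbf F|=h^{O(1)}$ and $|\mathbf F|^m=(2\nu)^{O(1)}$. Choose $H\subseteq\mathbf F$ of size $h$, and identify the inputs with points of $H^m$.

A vector $U\in\mathbf F^\nu$ lies in $L$ exactly when it satisfies the parity checks of $L$ and the equations $U_i+U_i^2=0$. Write these at most $2\nu$ equations as

$$\sum_{t\in H^m}\big(A(s,t)U_t+B(s,t)U_t^2\big)=0\qquad(s\in H^m),$$

with unused coefficients zero. Let $I(s,t)=1$ if $s=t$ is an input, and $I(s,t)=0$ otherwise. Extend $A,B,I$ to polynomials on $\mathbf F^m\times\mathbf F^m$ of degree less than $h$ in each variable.

Consider maps $T=(P,R_0,\dots,R_m)$ on $\mathbf F^m\times\mathbf F^m$, where $P$ has values in $\mathbf F$ and each $R_j$ has values in $\mathbf F^2$. Impose the $\mathbf F_2$-linear identities

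$$\begin{aligned}R_0(x,y)&=(IP,\ AP+BP^2)(x,y),\\R_j(x,y)&=\sum_{t\in H}R_{j-1}(x,t,y_1,\dots,y_{m-1})\qquad(1\le j\le m),\\R_m(x,y)&=(P(y,x),\ 0).\end{aligned}\tag{4.1}$$

The second line gives $R_m(x,y)=\sum_{t\in H^m}R_0(x,t)$. The third then shows that $P(x,y)=u(y)$ for a function $u$ with

$$u(x)=\sum_{t\in H^m}I(x,t)u(t),\qquad\sum_{t\in H^m}\big(A(x,t)u(t)+B(x,t)u(t)^2\big)=0.$$

So the input values of $u$ form a word $U\in L$, which determines $T$. Conversely, interpolating any $U\in L$, padded with zeros, gives a solution $T_U$ of (4.1) of total degree at most $d$.

Encode each value $T(z)$ by a block of bits, using (F1). These bits are the new coordinates, with uniform weights of total $1$. There are three kinds of checks, each with uniform weights of total $1$.

(i) For each line in $\mathbf F^{2m}$, require its blocks to encode a polynomial map of degree at most $d$.

(ii) For each $(x,y)$, read the three lines parallel to the $(m+1)$th axis through $(x,y)$, $(x,0,y_1,\dots,y_{m-1})$ and $(y,x)$. Require degree at most $d$ on each, and require (4.1) at $(x,y)$.

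(iii) For each input $i$ and each line through $(0,i)$, read the blocks of the other points of the line. Read also the input bit $i$, repeated so that it fills half of the tuple. Require the repeated bits to agree. Require the blocks to encode a map of degree at most $d$ whose $P$-component at $(0,i)$ equals this bit.

In each kind, the point of a random block read is uniform on $\mathbf F^{2m}$, or is a mixture of uniform distributions on complements of one point. This gives (E2).

If we drop (4.1) from (ii) and the comparison with the bit from (iii), all local codes still have relative distance at least $1/24$. This gives (E4). It also shows that a word failing only a dropped condition is at distance at least $1/24$ from the local code.

For (E3) we may assume that $\varepsilon=\varepsilon(w)$ is below a small absolute constant. Decode each block to a nearest value $f(z)$. The block is then at distance at least $\frac18$ from the encoding of any other value. The checks (i) therefore show that the table is within $\varepsilon$ of the encoding of $f$. They also show that $f$ has average distance at most $8\varepsilon$ from degree $d$ on lines.

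By (F3), the table is within $O(\varepsilon)$ of the encoding of a polynomial map $T$ of degree at most $d$. Replace the table by this encoding. By (E2) the defect is still $O(\varepsilon)$. Hence only a fraction $O(\varepsilon)$ of the checks (ii) and (iii) now fail.

The identities (4.1) have degree at most $3d$ in $(x,y)$. If one of them failed somewhere, it would fail on at least half of $\mathbf F^{2m}$, by the Schwartz–Zippel lemma. So $T=T_U$ for some $U\in L$. The checks (iii) show that the input of $w$ is within $O(\varepsilon)$ of $U$. This proves (E3).

The same argument with $\varepsilon=0$ shows that every word of $\hat L$ consists of some $U\in L$ and the encoding of $T_U$. All such words pass the checks, which proves (E1). □

**Lemma 4.2** Every $L\subseteq\mathbf F_2^\nu$ has an extension of quality $O(1)$ and size $2^{O(\nu)}$ in which each check requires a sum of three bits to vanish.

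**Proof** Add a coordinate $\pi(f)$ for every linear functional $f$ on $L$, with uniform weights of total $1$. Let $e_i$ be the $i$th coordinate functional. Use the two families of checks

$$\pi(f)+\pi(g)+\pi(f+g)=0,\qquad w_i+\pi(f)+\pi(f+e_i)=0,$$

each with uniform weights of total $1$. Properties (E1), (E2) and (E4) are immediate.

Each family fails with probability at most $3\varepsilon(w)$. By (F2), $\pi$ is within $3\varepsilon(w)$ of $f\mapsto f(U)$ for some $U\in L$. The second family then gives $\Pr_i[w_i\ne U_i]\le9\varepsilon(w)$. This proves (E3). □

**Lemma 4.3** Every $L\subseteq\mathbf F_2^\nu$ has an extension of quality $O(1)$ and polynomial size in which each check requires a sum of three bits to vanish.

**Proof** Take an extension of $L$, and an extension of each of its codes $L_a$, all of quality $C$. Compose them as follows. Identify the inputs of the extension of $L_a$ with the tuple of $a$, add its other coordinates, and replace $a$ by its checks. Multiply the weights of these added coordinates and checks by $\omega_a$.

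Properties (E1) and (E4) persist. Applying (E2) to complementary words gives $\sum_a\omega_a\le C^2$, so the total weight of the coordinates is at most $C+C^3$. The inequality in (E2) holds with $C^2$, by applying it at both levels.

For (E3), take a word $(w,(\pi_a))$. Let $\varepsilon_a$ be the defect of $(w_a,\pi_a)$, so that the total defect is $\varepsilon=\sum\omega_a\varepsilon_a$. Each $(w_a,\pi_a)$ is within $C\varepsilon_a$ of the extension of some $u_a\in L_a$. Hence $w$ is within $C^2\varepsilon$ of some $w^*\in\hat L$. Put $\delta_a=\operatorname{dist}(w_a,w_a^*)$. Then $\sum\omega_a\delta_a\le C^3\varepsilon$.

Let $\pi_a^*$ extend $w_a^*$. If $u_a=w_a^*$, the weighted distance of $\pi_a$ from $\pi_a^*$ is at most $C\varepsilon_a$. Otherwise (E4) gives $C\varepsilon_a+\delta_a\ge1/C$, while that distance is at most $C$. In both cases it is at most $C^2(C\varepsilon_a+\delta_a)$. Summing shows that the composition has quality $3C^5$.

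Two applications of Lemma 4.1 give width $(\log\log\nu)^{O(1)}=O(\log\nu)$ for large $\nu$. A final composition with Lemma 4.2 therefore has polynomial size. □

**Proof of Lemma 2.1** *Step 1: product constraints.* Introduce one variable for each gate of $\varphi$. This gives equations $\sum_{i,j}c^s_{ij}w_iw_j=b^s$ over $\mathbf F_2$ with as many solutions as $\varphi$ has satisfying assignments. Let $G$ generate a code from (F1) that encodes $w$, and let $g$ be its length.

Let $L$ consist of the quadruples of $g\times g$ matrices

$$(X,Y,Z,\Theta)=\big((Gw)\mathbf 1^T,\ \mathbf 1(Gw)^T,\ GWG^T,\ t\mathbf 1\mathbf 1^T\big),$$

where $(w,W,t)$ ranges over the triples with $\sum_{i,j}c^s_{ij}W_{ij}=b^st$ for all $s$. This is a linear code of relative distance at least $1/64$. For each $(i,j)$, impose the *product constraint*

$$\Theta_{ij}=1,\qquad Z_{ij}=X_{ij}Y_{ij}.$$

A word of $L$ with $t=0$ violates all of them. For $t=1$, the violated ones form the support of $G(W-ww^T)G^T$. So a word of $L$ violates either none or at least a fraction $1/16$ of them. The words violating none correspond bijectively to the satisfying assignments of $\varphi$.

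*Step 2: bounded degree.* Take the extension of $L$ from Lemma 4.3. Add the product constraints, each with weight $g^{-2}$. For each coordinate $j$, add a unary constraint of weight $\mu(j)$ that always holds. Choose a polynomially bounded integer $M$ such that every weight is at least $1/M$. Repeat each constraint of weight $\omega$ exactly $\lceil M\omega\rceil$ times.

By (E2), the number of occurrences of $j$ lies between $M\mu(j)$ and $O(M\mu(j))$. As in [16], replace each occurrence by a separate variable. Join the copies of each coordinate by equality constraints along a graph from (F4) with $\epsilon=\frac14$.

Call the resulting constraints *basic*. They have bounded degree, and there are $N=\Theta(M)$ variables. The *lift* of a word gives every copy the value of its coordinate. The solutions are exactly the lifts of the words of $\hat L$ that satisfy the product constraints. This proves (C1).

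*Step 3: decoding.* Suppose that $\xi$ violates $v$ of the linear basic constraints, that is, of the equalities and three-bit checks. Take the majority value on the copies of each coordinate. By (F4), a minority set $X$ has at least $|X|/4$ outgoing edges. So the lift of the majority word differs from $\xi$ in at most $4v$ places, and it violates at most $5v$ three-bit checks. The majority word therefore has defect at most $5v/M$. By (E3),

$$\xi\text{ differs in }O(v)\text{ places from the lift of a word of }\hat L.\tag{4.2}$$

If $\xi$ violates $v$ basic constraints of any kind, this lift violates $O(v)$ copies of product constraints. By Step 1 it violates either none or at least $M/16$. Hence, for an absolute constant $c_1>0$,

$$v\le c_1N\quad\Longrightarrow\quad\xi\text{ differs in }O(v)\text{ places from a solution}.\tag{4.3}$$

This proves (C2).

*Step 4: small difference sets.* By (E1), nonzero lifts of words of $\hat L$ have at least $M/64\ge2c_2N$ ones, for an absolute $c_2>0$. Let $\xi,\xi'$ differ on $D$, with $|D|\le c_2N$. Then zero is a nearest such lift to $\xi+\xi'$. By (4.2), $\xi+\xi'$ violates at least a constant times $|D|$ linear basic constraints. Each of them meets $D$ and is violated by $\xi$ or by $\xi'$. This is (C3) for small $D$.

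*Step 5: large difference sets.* Suppose that there is at most one solution and that $|D|>c_2N$. The two assignments cannot both be within $c_2N/2$ places of a solution. By (4.3), one of them violates at least a constant times $N$ basic constraints.

Call the first variable of a basic constraint its *anchor*. Since the degree is bounded, the set $X$ of anchors of violated constraints has size at least $c_3N$, for an absolute $c_3>0$.

Take a graph from (F4) on all $N$ variables, with $\epsilon=\frac12\sqrt{c_2c_3}$. Enlarge the set $S_a$ of each basic constraint by the neighbours of its anchor, leaving the condition itself unchanged. This is the final constraint system. It has bounded degree, and the preceding conclusions still hold.

By (F4), $e(X,D)\ge r|X||D|/(2N)$. So at least $c_3|D|/2$ vertices of $X$ have a neighbour in $D$. Each is the anchor of a violated constraint that now meets $D$. This completes the proof of (C3). □

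## 5 Polynomial Cases

In this section we give two limits on how far Theorem 3.4 can be strengthened. The first concerns the relation between $\kappa$ and $\rho$. Translate the box so that $c=0$, and let $\Pi$ be the projection onto $\rho\Omega$.

**Theorem 5.1** Let $F$ be quadratic, let Assumptions 1 and 2 hold, and let $(\kappa+1)\rho<4$. Put $r=\rho/(4-\rho)$ and $\mu=1-r^2\kappa^2>0$. From any $x_0\in\rho\Omega$, the iteration

$$x_{k+1}=\Pi\big(x_k-\mu\kappa^{-4}F'(x_k/2)^TF(x_k)\big)$$

satisfies

$$\|x_{k+1}-x^*\|^2\le(1-\mu^2\kappa^{-4})\|x_k-x^*\|^2.$$

**Proof** Let $x\in\rho\Omega$, $h=x-x^*$ and $T=2/\rho-1$. The function

$$g(t)=F'\big((x+tx^*)/2\big)h$$

is affine. Its argument lies in $\Omega$ for $|t|\le T$, so $\|h\|\le\|g(t)\|\le\kappa\|h\|$ there. By (1.2), $g(1)=F(x)$. Since $2rT=1-r$, expansion gives

$$(1-r^2)\,g(0)^Tg(1)=\|g(rT)\|^2-r^2\|g(-T)\|^2\ge\mu\|h\|^2.$$

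Thus $d=F'(x/2)^TF(x)$ satisfies $d^Th\ge\mu\|h\|^2$ and $\|d\|\le\kappa^2\|h\|$. The assertion follows by expanding $\|h-\mu\kappa^{-4}d\|^2$ and using the nonexpansiveness of $\Pi$. □

Rounding errors in this iteration accumulate geometrically. For fixed $\kappa$ and $\rho$, accuracy $\epsilon$ is therefore reached in time polynomial in the input length and $\log(1/\epsilon)$.

The second result shows that, for sparse systems, the norm in Assumption 1 matters. Its proof is a cutoff argument related to the decay estimates for inverses of band matrices [17].

**Theorem 5.2** Fix $s$ and $\kappa$. Let $F$ be an $s$-sparse quadratic map with a root $x^*$ in $\Omega=[-2,2]^n$, and let $\|F'(x)^{-1}\|_\infty\le\kappa$ on $\Omega$. Then $x^*$ can be computed to accuracy $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$.

**Proof** Let $C=C(s)$ bound both $\|F'\|_\infty$ and the Lipschitz constant of $F'$ in the maximum norm on $\Omega$. Put $\delta=1/(2\kappa C)$. Choose constants $\eta>0$ and $R$ with $\kappa(\eta+4C/R)\le\delta$. Join two variables if they occur in a common equation, and let $d(i,j)$ be the graph distance.

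Fix $i$, and consider the equations that contain a variable within distance $R$ of $i$. They involve boundedly many variables. A search over a grid of bounded size finds $x\in\Omega$ at which all these equations have modulus at most $\eta$. Such a grid point exists, by rounding $x^*$.

Put $h=x-x^*$, $J=F'((x+x^*)/2)$ and $\chi_j=\max\{0,1-d(i,j)/R\}$. We have $Jh=F(x)$, and $\chi$ varies by at most $1/R$ within each equation. Hence

$$|h_i|\le\|(\chi_jh_j)_j\|_\infty\le\kappa\|J(\chi_jh_j)_j\|_\infty\le\kappa(\eta+4C/R)\le\delta.$$

Doing this for every $i$ gives $\tilde x\in\Omega$ with $\|\tilde x-x^*\|_\infty\le\delta$.

On the box $\{x\in\Omega:\|x-\tilde x\|_\infty\le\delta\}$, (1.2) gives

$$\|x-F'(\tilde x)^{-1}F(x)-x^*\|_\infty\le\kappa C\delta\|x-x^*\|_\infty=\tfrac12\|x-x^*\|_\infty.$$

Iterating this step, with rounding and projection onto that box, completes the proof. □

**Remark** We have not computed $C_0$, and the proof gives a very large value. The exact threshold between Theorem 5.1 and Corollary 3.5 remains open.
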